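# On the cost of a linear encoder in nonlinear model reduction with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders are a common tool for compressing the solutions of PDEs with random inputs. Franco, Fraulin, Manzoni and Zunino bounded their mean reconstruction error in terms of the tail of the covariance eigenvalues $\lambda_i$ of the input field. The encoder in their proof solves a nonlinear inverse problem, whereas the one in their Burgers experiment is essentially linear. We ask what remains of the bound when the encoder is linear and the decoder is arbitrary. For 1-Lipschitz operators with values in $L^q$, $1\le q\le2$, and under a mild condition on the spectrum, we prove that the worst-case error in latent dimension $n$ is $\sqrt n\,(\lambda_1\cdots\lambda_n)^{1/(2n)}$, up to absolute constants. Algebraic rates are thus preserved, while exponential ones deteriorate by an explicit power. For $q>2$, an algebraic rate can collapse to a logarithmic one.

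## 1 Introduction

Reduced order models replace an expensive PDE solver with a surrogate that acts on a few latent variables. In many recent methods these variables come from an autoencoder: an encoder sends each solution to a vector in $\mathbb R^n$, and a decoder maps it back. A nonlinear decoder is needed to outperform Proper Orthogonal Decomposition (POD). It is less clear how much is gained from a nonlinear encoder.

For PDEs parametrized by a Gaussian field $\mu$, the choice of $n$ was studied by Franco, Fraulin, Manzoni and Zunino [1]. Let the solution $u=\mathcal G(\mu)$ lie in a Hilbert space, and let the local Lipschitz constant of $\mathcal G$ grow at most exponentially. Theorem 4 in [1] bounds the optimal mean reconstruction error by

$$C\min\Big\{\sqrt{\textstyle\sum_{i>n}\lambda_i},\ \sqrt{\textstyle\sum_{i>n}\lambda_i^u}\Big\},\tag{1}$$

where $\lambda_i$ and $\lambda_i^u$ are the eigenvalues of the input and of the output. The second term is attained by POD. The first one is attained by decoding with $\mathcal G$ itself, and by encoding a solution as the $n$ input coefficients that fit it best.

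The advantage over POD is then illustrated in [1] on Burgers' equation. According to Appendix D of that work, however, the encoder used there is a single dense layer with a leaky ReLU. This activation is invertible, so the latent vector carries the same information as $n$ linear functionals of $u$. It is therefore natural to ask: *does the input bound in (1) hold for linear encoders, and if not, what replaces it?*

We shall show that the tail must be replaced by a geometric mean of the *retained* eigenvalues. If $\sum_{i>n}\lambda_i=O(n\lambda_n)$ and the state space is $L^q$ with $1\le q\le2$, the optimal error for the worst 1-Lipschitz operator is of order

$$\sqrt n\,(\lambda_1\cdots\lambda_n)^{1/(2n)}.$$

For algebraic decay this agrees with the input bound. For geometric decay it is roughly its square root, so the latent dimension has to be doubled. With $p$ standard Gaussian parameters, $p+1$ linear functionals give arbitrary accuracy, yet the best $p$ of them may improve on a constant reconstruction only by a constant factor. Finally, the restriction on $q$ is necessary: for $q>2$, algebraically decaying eigenvalues may yield only logarithmic convergence.

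In Section 2 we state the problem and review earlier work. Section 3 collects two auxiliary results. The theorems and their proofs are in Section 4, and in Section 5 we apply them to the random fields considered in [1].

## 2 Problem setup

Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $V=L^q(\Omega)$, $1\le q<\infty$, with norm $\|\cdot\|$. Let $W$ be an infinite-dimensional separable Hilbert space, such as $L^2(\Omega)$. The input is a Gaussian field

$$\mu=m+\sum_{i\ge1}\sqrt{\lambda_i}\,\eta_i\varphi_i .$$

Here the $\varphi_i$ are orthonormal in $W$, the $\eta_i$ are independent standard normals, and $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable. We set $\tau_n:=\sum_{i>n}\lambda_i$.

Given a continuous operator $\mathcal G:W\to V$, let $\Lambda$ be its Lipschitz constant on the closed ball of center $m$ and radius $\|\mu-m\|_W$. We assume that

$$L:=(\mathbb E\Lambda^4)^{1/4}<\infty .$$

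For a 1-Lipschitz operator, $L\le1$. The exponential growth condition of [1, Theorem 4] also implies $L<\infty$, by the mean value inequality and Fernique's theorem. For every $q$, the decoder $c\mapsto\mathcal G(m+\sum_{i\le n}c_i\varphi_i)$ with nearly best-fit encoders gives the benchmark error $L\sqrt{\tau_n}$.

**Definition 1.** For an integrable $V$-valued random variable $u$, let

$$s_n(u):=\inf_{A,\Psi}\ \mathbb E\|u-\Psi(Au)\|,$$

where $A:V\to\mathbb R^n$ is linear and bounded, and $\Psi:\mathbb R^n\to V$ is Borel measurable.

This quantity is homogeneous in $u$ and nonincreasing in $n$. By conditioning on $v$, one also sees that

$$s_n(u+v)\ge s_n(u)\quad\text{if $u$ and $v$ are independent.}\tag{2}$$

If $u$ lies in a subspace identified with $\mathbb R^D$, $D\ge n$, it suffices to consider matrices $A$ with orthonormal rows, since every $n\times D$ matrix factors through one of them.

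We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function.

*Remark 1.* A lower bound on $s_n$ applies to every autoencoder whose first layer has $n$ neurons, whatever the remaining layers are. Conversely, a decoder with finite error is integrable under the law of $Au$. It can thus be approximated in the mean by maps of finite-dimensional range, and then by leaky ReLU networks [1, Lemma 1].

### 2.1 Linear encoders and earlier work

Linear encoders with nonlinear decoders were analyzed for model reduction by Cohen, Farhat, Maday and Somacal [2]. Their *sensing numbers* are the analogue of $s_n$ for the maximal error over a compact set. In Hilbert spaces, these have the same algebraic decay rates as entropy numbers and stable manifold widths [2, 3]. We refer to [4, 5] for recent developments and to [6] for a numerical comparison of linear and nonlinear encoders.

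The closest results come from compressed sensing with generative models [7]. Jalal, Karmalkar, Dimakis and Price [8], and Adcock and Huang [9], show that $O(\log N)$ random measurements recover a signal whose law is nearly covered by $N$ small balls. In the Hilbert case, the preservation of algebraic rates is essentially contained in this line of work. The corresponding lower bounds [8, 10, 11] use measurement noise or signals outside the range of the model, and they determine the number of measurements at best up to a constant factor. They do not settle our question: we have no noise, the signal lies in the range of $\mathcal G$, and for exponential spectra a constant factor in $n$ is the whole effect.

It is also known that $p+1$ generic measurements determine a $p$-rectifiable random vector almost surely [12, 13]. Geometric means occur in a different setting, in comparisons between widths of convex sets [14]. To the best of our knowledge, the two-sided estimate in Theorem 2, the lower bound in Theorem 1 and the failure described in Theorem 3 are new.

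### 2.2 Choosing the linear encoder: a motivating example

For $q=2$, the obvious linear encoder consists of the first $n$ POD coefficients. It can be very far from optimal.

Let $n\ge2$ and $r=\lceil\log_2n\rceil$, and assume $\lambda_{2r}>0$. The angles $\theta_i=2\pi\Phi(\eta_i)$ are independent and uniform. The map

$$\Xi(\theta_1,\dots,\theta_r)=\bigotimes_{i\le r}(\cos\theta_i,\sin\theta_i)\in\mathbb R^{2^r}$$

has orthonormal partial derivatives. Its value is a symmetric random unit vector with covariance $2^{-r}I$. Hence

$$u=\sqrt{\lambda_{2r}/(8\pi)}\ \big(2\,\Xi(\theta_1,\dots,\theta_r),\ \Xi(\theta_{r+1},\dots,\theta_{2r})\big)$$

is a 1-Lipschitz function of $\mu$, with values in a Euclidean space that we regard as a subspace of $L^2(\Omega)$.

The first $n$ POD modes lie in the first block, so their coefficients are independent of the second block. By symmetry, every decoder then has mean error at least $\sqrt{\lambda_{2r}/(8\pi)}$. For $\lambda_i=i^{-2b}$ this is of order $(\log n)^{-b}$. We shall see that a random encoder achieves $n^{1/2-b}$.

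## 3 Preliminaries

We need one tool for the upper bound and one for the lower bound. Both are proved in Appendix A.

### 3.1 Decoding from random measurements

The first result is a weighted form of the covering arguments in [7, 8, 9], combined with Indyk's stable random projections [15]. For our purposes, the exponent of the weights must be exactly $1/n$.

**Lemma 1.** *Let $1\le q\le2$ and $n\ge4$, or let $q=2$ and $n\ge2$. Let $A$ be an $n\times N$ matrix with independent entries of characteristic function $e^{-|x|^q}$. Fix $\delta>0$, finitely many points $v_j\in\ell_q^N$, and weights $p_j>0$ with $\sum_jp_j\le1$. Then there is a decoder $\Psi_A(y)$, jointly Borel in $(A,y)$, such that for all $v\in\ell_q^N$*

$$\mathbb E_A\|v-\Psi_A(Av)\|\le C\min_j\ p_j^{-1/n}\Big(\delta+\frac{\|v-v_j\|^2}{\delta}\Big),$$

*where $C$ is an absolute constant.*

### 3.2 Folding a Gaussian vector onto a torus

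A Lipschitz map can move randomness from directions of large variance to directions of small variance, and this is why a geometric mean appears. Folding long boxes into cubes is a familiar device in metric geometry, see e.g. [16]. We need a version that yields an exactly uniform law, with a constant independent of the dimension.

**Lemma 2.** *Let $x\sim N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_n))$ with all $\lambda_i>0$, and let $g=(\lambda_1\cdots\lambda_n)^{1/(2n)}$. There is a $(2/g)$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ such that $F(x)\bmod\mathbb Z^n$ is uniformly distributed on $\mathbb R^n/\mathbb Z^n$.*

## 4 Optimal errors for linear encoders

### 4.1 Error bounds: finite rank case

**Theorem 1.** *Let $\mu$ be a standard Gaussian vector in $\mathbb R^p$. There is a 1-Lipschitz operator $\mathcal G:\mathbb R^p\to L^2(\Omega)$ such that $u=\mathcal G(\mu)$ satisfies*

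$$s_p(u)\ge c\sqrt p\qquad\text{and}\qquad s_{p+1}(u)=0,$$

*where $c>0$ is an absolute constant.*

The constant reconstruction $\mathcal G(0)$ already has error at most $\sqrt p$. Thus the choice $n=p$, which is lossless for nonlinear encoders [1, Theorem 3], may gain only a constant factor when the encoder is linear.

### 4.2 Error bounds: infinite dimensional case

Define

$$\Gamma_n:=\sqrt n\,\prod_{i=1}^n\lambda_i^{1/(2n)},\qquad \Theta_n:=\prod_{i=1}^n(n\lambda_i+\tau_n)^{1/(2n)} .$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $1\le q\le2$ and $n\ge4$, and for all $n\ge1$ if $q=2$.*

*i) Every operator with $L<\infty$ satisfies $s_n(\mathcal G(\mu))\le CL\,\Theta_n$.*

*ii) Some 1-Lipschitz operator satisfies $s_n(\mathcal G(\mu))\ge c\,\Gamma_n$.*

*In particular, if $\tau_n\le\kappa n\lambda_n$, then*

$$c\,\Gamma_n\le\sup_{\operatorname{Lip}(\mathcal G)\le1}s_n(\mathcal G(\mu))\le C\sqrt{1+\kappa}\ \Gamma_n .$$

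The last condition holds with $\kappa$ independent of $n$ when $\lambda_i\asymp i^{-2b}$ with $b>1/2$, and when $\lambda_i\asymp e^{-ai^\beta}$ with $a,\beta>0$. In the first case, Stirling's formula gives $\Gamma_n\asymp n^{1/2-b}\asymp\sqrt{\tau_n}$, so a linear encoder costs only a constant factor.

Even without this condition, $\Theta_n$ is the best estimate that can be deduced from bounds on the input tails.

**Corollary 1.** *Let $q$ and $n$ be as in Theorem 2. Consider all Gaussian fields $\tilde\mu$ whose tails satisfy $\tilde\tau_j\le\tau_j$ for every $j\ge0$. The supremum of $s_n(\mathcal G(\tilde\mu))$ over these fields and over all 1-Lipschitz $\mathcal G$ lies between $c\,\Theta_n$ and $\sqrt2\,C\,\Theta_n$.*

For rapidly decaying spectra, the input bound in (1) fails for linear encoders even if its constant may depend on the operator.

**Corollary 2.** *Let $1\le q\le2$, and let $i\mapsto-\log\lambda_i$ be regularly varying of index $\beta>0$. Every operator with $L<\infty$ satisfies*

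$$\liminf_{n\to\infty}\ \frac{\log s_n(\mathcal G(\mu))}{\log\sqrt{\tau_n}}\ \ge\ \frac1{1+\beta},$$

*and equality holds for some 1-Lipschitz operator.*

For $\lambda_i=e^{-ai^\beta}$, guaranteeing the accuracy $\sqrt{\tau_n}$ therefore takes $\big((1+\beta)^{1/\beta}+o(1)\big)n$ linear functionals. The factor is $2$ for geometric decay and tends to $e$ as $\beta\to0$.

Beyond $q=2$, algebraic rates are lost as well.

**Theorem 3.** *Let $2<q<\infty$, and assume $\lambda_i\ge c_0\,i^{-2b}$ for some $c_0,b>0$. There are a 1-Lipschitz operator $\mathcal G:W\to L^q(\Omega)$ and a constant $c'>0$ such that*

$$s_n(\mathcal G(\mu))\ge c'(\log n)^{-b-2}\qquad\text{for all }n\ge2 .$$

### 4.3 Proofs of Theorems 1–3

The main step is the following result, which we prove first.

**Proposition 1.** *For every $n\ge1$ there are $D\ge n$ and a 1-Lipschitz, $\mathbb Z^n$-periodic map $H_n:\mathbb R^n\to\mathbb R^D$ with the following property. If $\xi$ is uniform on $[0,1]^n$, then*

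$$\mathbb E\|H_n(\xi)-\Psi(AH_n(\xi))\|\ge c\sqrt n$$

*for every linear $A:\mathbb R^D\to\mathbb R^n$ and every Borel $\Psi$ with values in a normed space containing Euclidean $\mathbb R^D$ isometrically. The constant $c>0$ is absolute.*

A product of curves would not work, because $n$ measurements can recover $n-1$ factors exactly and ignore the last one. We shall instead mix the variables through a random polynomial of the kind used in spherical spin glass models. We then compare the Jacobian of $AH_n$ with the volume of its image.

#### Proof of Proposition 1

*Small dimensions.* We first note that, for each fixed $n$, the statement holds with some constant $c_n>0$. Use spherical coordinates to map the torus onto the unit sphere of $\mathbb R^{n+1}$. Since this map is Lipschitz and onto, the image law dominates a positive multiple of the surface measure. Choose a unit vector $e\in\ker A$, and let $x'=x-2\langle x,e\rangle e$. Then $Ax=Ax'$, so the errors at $x$ and $x'$ add up to at least $2|\langle x,e\rangle|$. Integrating over the sphere and rescaling proves the assertion. It thus suffices to treat $n$ larger than an absolute constant.

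*Construction.* Fix $K=10^8$ and let $D=Kn$. Let $\gamma$ be the closed unit-speed curve on the unit sphere of $\mathbb R^K$ that visits

$$e_1,\dots,e_K,-e_1,\dots,-e_K$$

in cyclic order along quarter circles. It has $2K$ arcs and period $\pi K$, and it changes sign after half a period. The arcs divide $\mathbb T:=(\mathbb R/\pi K\mathbb Z)^n$, up to a null set, into $(2K)^n$ open cubes, which we call *cells*. Set

$$z(t):=n^{-1/2}\big(\gamma(t_1),\dots,\gamma(t_n)\big)\in\mathbb R^D,\qquad \omega(t,t'):=\langle z(t),z(t')\rangle .$$

In each cell, the vectors $z,\sqrt n\,\partial_1z,\dots,\sqrt n\,\partial_nz$ are orthonormal. For independent uniform $t,t'$, the overlap $\omega$ is an average of $n$ independent symmetric variables bounded by 1. Khintchine's inequality gives

$$\mathbb E\,\omega^{2j}\le C_j\,n^{-j}.\tag{3}$$

Let $T:(\mathbb R^D)^{15}\to\mathbb R^D$ be a multilinear map with independent standard normal coefficients, and define

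$$H(t):=T(z(t),\dots,z(t)).$$

The $D$ components of $H$ are independent centered Gaussian fields with covariance $\omega^{15}$. We shall prove that each of the following holds with probability tending to 1 as $n\to\infty$.

**Claim 1.** $|H(t)-H(t')|\le360\sqrt D\,|z(t)-z(t')|$ for all $t,t'$.

**Claim 2.** If $\omega(t,t')\le1/2$, then $|H(t)-H(t')|>\sqrt D/10$.

**Claim 3.** The matrix $\Sigma:=|\mathbb T|^{-1}\int_{\mathbb T}HH^{\top}dt$ satisfies $\Sigma\preceq2I$.

**Claim 4.** For every $n\times D$ matrix $A$ with orthonormal rows, the set where $|\det(A\nabla H)|<1$ has measure at most $|\mathbb T|/4$.

*Proof of Claim 1.* Take a $1/32$-net of the unit sphere of $\mathbb R^D$ with at most $65^D$ points. The norm of the 16-linear form $\langle T(x_1,\dots,x_{15}),x_{16}\rangle$ is at most twice its largest absolute value on this net. Each such value is standard normal, so the norm exceeds $24\sqrt D$ with probability at most $2\cdot65^{16D}e^{-72D}\to0$. Replacing the 15 arguments one at a time gives the claim. ∎

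*Proof of Claim 2.* Let $h=1/7200$. Choose a product grid with at most $(\pi K/h+1)^n$ points, such that every $t$ has a grid point $t_0$ with $|z(t)-z(t_0)|\le h$.

If two grid points have overlap at most $3/4$, the difference of their images has independent centered normal components of variance $2(1-\omega^{15})\ge1$. A ball of radius $r$ in $\mathbb R^D$ has volume at most $(2\pi er^2/D)^{D/2}$. Hence this difference has norm at most $\sqrt D/5$ with probability at most $(\sqrt e/5)^D\le e^{-Kn}$. Since $(\pi K/h+1)^2<e^K$, with probability tending to 1 this happens for no such pair.

Now let $\omega(t,t')\le1/2$. The associated grid points have overlap at most $1/2+2h\le3/4$. By Claim 1, passing to a grid point changes $H$ by at most $\sqrt D/20$, and the claim follows. ∎

*Proof of Claim 3.* We have $\mathbb E\Sigma=I$. The Gaussian fourth moment formula and (3) give

$$\mathbb E\|\Sigma-I\|_F^2=D(D+1)\,\mathbb E\omega^{30}\to0,$$

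and Markov's inequality concludes the argument. ∎

*Proof of Claim 4.* Consider the $D\times n$ matrix $X(t):=\sqrt{n/15}\,\nabla H(t)$. Its rows are independent fields. Writing $z'=z(t')$ and differentiating the covariance, we get

$$\mathbb E\,X_{ai}(t)X_{aj}(t')=n\,\omega^{14}\langle\partial_iz,\partial_jz'\rangle+14\,n\,\omega^{13}\langle\partial_iz,z'\rangle\langle z,\partial_jz'\rangle .$$

Thus each $X(t)$ has independent standard normal entries, and the covariances between different points are bounded in absolute value by $15|\omega|^{13}$.

Draw $M=n^4$ independent uniform points $t^1,\dots,t^M$, independently of $T$. Given these points, the entries of $X(t^1),\dots,X(t^M)$ form a centered Gaussian vector with covariance $I+R$. By (3),

$$\mathbb E\|R\|_F^2\le225\,M^2Dn^2\,\mathbb E\omega^{26}=O(n^{-2}).$$

When $\|R\|_F\le1/2$, the relative entropy of $N(0,I+R)$ with respect to $N(0,I)$ is at most $\|R\|_F^2/2$. By Pinsker's inequality, the sampled tuple is therefore within total variation distance $o(1)$ of a tuple of independent standard Gaussian matrices.

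Call a tuple $(X_1,\dots,X_M)$ *bad* if some $A$ with orthonormal rows satisfies $|\det(AX_l)|<(n/15)^{n/2}$ for at least $M/8$ indices $l$. We show that an independent Gaussian tuple is bad with probability $o(1)$.

By the Gaussian tail bound for operator norms, all the $X_l$ have norm at most $n$, except with probability $o(1)$. On this event, replacing one row at a time shows that, for $A$ and $A_0$ with orthonormal rows,

$$|\det(AX_l)-\det(A_0X_l)|\le n^{n+1}\|A-A_0\|_{\rm op}.$$

The matrices with orthonormal rows admit an $n^{-n-1}$-net of size at most $(3n^{n+1})^{nD}=\exp(O(n^3\log n))$.

Fix $A_0$ in this net. Then $\det(A_0X_l)^2$ is distributed as a product of independent $\chi^2$ variables with $1,\dots,n$ degrees of freedom, so $|\det(A_0X_l)|^{2/n}/n\to1/e$ in probability. For large $n$, the event

$$|\det(A_0X_l)|<(n/15)^{n/2}+1$$

thus has probability at most $1/16$. By Hoeffding's inequality, it occurs for $M/8$ or more indices with probability at most $e^{-n^4/128}$. A union bound over the net proves the assertion. Consequently, the sampled tuple is also bad with probability $o(1)$.

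Finally, suppose that Claim 4 fails for a given $T$, with some matrix $A$. Each sampled point then satisfies $|\det(AX(t^l))|<(n/15)^{n/2}$ with probability greater than $1/4$, independently of the others. For large $n$, the tuple is bad with conditional probability at least $1/2$. Hence Claim 4 fails with probability $o(1)$. ∎

*Conclusion.* Fix $T$ satisfying the four claims. Let $A$ have orthonormal rows, and set $f:=AH$. Suppose that

$$\|H(t)-\Psi(f(t))\|\le\sqrt D/20\tag{4}$$

on at least three quarters of $\mathbb T$. By Claim 3 and Markov's inequality, $|f|^2\le8n$ on at least three quarters of $\mathbb T$.

Let $S$ be the set of points in the cells where these two inequalities hold and $|\det\nabla f|\ge1$. By Claim 4, $|S|\ge|\mathbb T|/4$. The area formula gives

$$\tfrac14(\pi K)^n\le\int_S|\det\nabla f|\,dt=\int_{|y|^2\le8n}\#\big(S\cap f^{-1}(y)\big)\,dy .\tag{5}$$

To bound the integrand, fix $t\in S\cap f^{-1}(y)$. By (4), any other point $t'$ of this set satisfies $|H(t)-H(t')|\le\sqrt D/10$. Claim 2 gives $\omega(t,t')>1/2$, so $\langle\gamma(t_i),\gamma(t_i')\rangle>0$ for more than $n/2$ indices. For each of these indices, $t'_i$ lies in the arc of $t_i$ or in one of its two neighbors. Therefore $S\cap f^{-1}(y)$ meets at most $2^n3^n(2K)^{n/2}$ cells.

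Within a cell, $z$ is linear in the $2n$ variables $(\cos t_i,\sin t_i)$. In these variables, the points of $f^{-1}(y)$ solve $n$ circle equations and $n$ polynomial equations of degree at most 15. The points in $S$ are nonsingular solutions, because $\det\nabla f\ne0$ there. By Bézout's theorem, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees, here $30^n$.

The ball in (5) has volume at most $(16\pi e)^{n/2}$. We obtain

$$\tfrac14(\pi K)^n\le\big(180\sqrt{32\pi eK}\big)^n\le\big(3000\sqrt K\big)^n,$$

which is false for $K=10^8$. So (4) fails on more than a quarter of $\mathbb T$, and the mean error is at least $\sqrt D/80$.

By Claim 1, the map $\xi\mapsto H(\pi K\xi)$ is Lipschitz with constant $360\pi K^{3/2}$. Dividing it by this constant gives $H_n$. ∎

#### Proof of Theorems 1 and 2

*Theorem 2 (ii).* We may assume $\lambda_n>0$. Embed Euclidean $\mathbb R^D$ isometrically in $L^q(\Omega)$, as the span of $D$ independent, suitably normalized Gaussian variables on $\Omega$. With $F$ and $g$ from Lemma 2, let

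$$\mathcal G(\nu):=\frac g2\,H_n\Big(F\big(\langle\nu-m,\varphi_1\rangle,\dots,\langle\nu-m,\varphi_n\rangle\big)\Big).$$

This operator is 1-Lipschitz, and $\mathcal G(\mu)$ has the law of $\frac g2H_n(\xi)$. Since $g\sqrt n=\Gamma_n$, Proposition 1 gives the bound.

*Theorem 2 (i).* The case $L=0$ is trivial. For $n=1$, the constant decoder $\mathcal G(m)$ has error at most $L\sqrt{\tau_0}=L\Theta_1$. In all other cases Lemma 1 is available.

Let $u=\mathcal G(\mu)$, and let $P$ be the averaging operator over a finite partition of $\Omega$. It is a contraction of $V$ whose range is isometric to some $\ell_q^N$, and $\mathbb E\|u-Pu\|\to0$ under dyadic refinement. Replacing $\mathcal G$ by $P\mathcal G$, for which $\Lambda$ is still a valid Lipschitz bound, we may assume $V=\ell_q^N$.

Fix $\tau>\tau_n$. Set $h=\sqrt{\tau/n}$ and $\sigma_i=(1+\lambda_i/h^2)^{1/2}$. For $k\in\mathbb Z^n$, define

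$$\nu_k=m+h\sum_{i\le n}k_i\varphi_i,\qquad v_k=\mathcal G(\nu_k),\qquad p_k=\prod_{i\le n}\frac1{5\sigma_i(1+k_i^2/\sigma_i^2)} .$$

For $\sigma\ge1$ we have $\sum_{j\in\mathbb Z}(1+j^2/\sigma^2)^{-1}\le1+\pi\sigma\le5\sigma$. Hence $\sum_kp_k\le1$.

Apply Lemma 1 with $\delta=L\sqrt\tau$ to a finite subset of $\mathbb Z^n$ containing $0$. Average over $u$, and select a realization of $A$ that does at least as well as the average. Letting the subset increase to $\mathbb Z^n$, with the term $k=0$ as a dominating function, we find

$$s_n(u)\le C\,\mathbb E\inf_k\ p_k^{-1/n}\big(\delta+\|u-v_k\|^2/\delta\big).\tag{6}$$

Choose $k_i$ by rounding $\sqrt{\lambda_i}\eta_i/h$ toward zero, and put

$$Z=\frac1n\sum_{i\le n}\eta_i^2,\qquad Y=\frac1\tau\sum_{i>n}\lambda_i\eta_i^2 .$$

Then $\|\nu_k-m\|_W\le\|\mu-m\|_W$ and $\|\mu-\nu_k\|_W^2\le\tau(1+Y)$, so that

$$\|u-v_k\|^2\le\Lambda^2\tau(1+Y).$$

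Moreover $k_i^2/\sigma_i^2\le\eta_i^2$, and the arithmetic–geometric mean inequality yields

$$p_k^{-1/n}\le5(1+Z)\prod_{i\le n}\sigma_i^{1/n}.$$

Substituting in (6),

$$s_n(u)\le5CL\prod_{i\le n}(n\lambda_i+\tau)^{1/(2n)}\ \mathbb E\Big[(1+Z)\Big(1+\frac{\Lambda^2}{L^2}(1+Y)\Big)\Big].$$

By Minkowski's inequality, the fourth moments of $Y$ and $Z$ are at most $\mathbb E\eta_1^8$. Since $\mathbb E\Lambda^4=L^4$, Hölder's inequality bounds the last expectation by an absolute constant. Letting $\tau\downarrow\tau_n$ proves (i).

If $\tau_n\le\kappa n\lambda_n$, then $n\lambda_i+\tau_n\le(1+\kappa)n\lambda_i$ for $i\le n$. This gives the last assertion of Theorem 2.

*Theorem 1.* Take $\lambda_1=\dots=\lambda_p=1$ and $\lambda_i=0$ for $i>p$. Then $\Gamma_p=\sqrt p$ and $\Theta_{p+1}=0$. ∎

#### Proof of Corollary 1

For the lower bound, take $\tilde\lambda_i=\lambda_i+\tau_n/n$ for $i\le n$, and $\tilde\lambda_i=0$ afterwards. The tails do not increase, and $\tilde\Gamma_n=\Theta_n$.

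For the upper bound, it suffices to show that $\tilde\Theta_n^2\le2\Theta_n^2$ for every admissible $\tilde\mu$. If $\lambda_n=0$, both sides vanish. Otherwise the weights $w_i=(n\lambda_{\min(i,n)}+\tau_n)^{-1}$ are bounded and nondecreasing. The arithmetic–geometric mean inequality and summation by parts give

$$\frac{\tilde\Theta_n^2}{\Theta_n^2}\le\frac1n\sum_{i\le n}w_i(n\tilde\lambda_i+\tilde\tau_n)\le\sum_{i\ge1}w_i\tilde\lambda_i\le\sum_{i\ge1}w_i\lambda_i\le2,$$

as required. ∎

#### Proof of Corollary 2

Let $\psi(i)=-\log\lambda_i$. For $0<\varepsilon<1$, the series $\sum_i\lambda_i^\varepsilon$ converges, and

$$\lambda_{n+1}\le\tau_n\le\lambda_n^{1-\varepsilon}\sum_i\lambda_i^\varepsilon .$$

Hence $\log\tau_n\sim-\psi(n)$. Karamata's theorem gives

$$\frac1n\sum_{i=r+1}^{r+n}\psi(i)\sim\frac{\psi(n)}{1+\beta}\qquad\text{whenever }r=o(n).\tag{7}$$

Since $\lambda_i\le n\lambda_i+\tau_n\le(n+1)\tau_{i-1}$ for $i\le n$, it follows that $\log\Theta_n\sim-\psi(n)/(2+2\beta)$. Theorem 2 (i) now gives the inequality.

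For equality, split the indices into consecutive blocks of lengths $n_j=2^{2^j}$, $j\ge1$. Apply the construction in Theorem 2 (ii) to the coordinates of block $j$, with $n=n_j$. After subtracting a constant, this gives a 1-Lipschitz operator $\mathcal G_j$ with $\mathcal G_j(m)=0$.

The operator $\mathcal G=\sum_j2^{-j}\mathcal G_j$ is 1-Lipschitz, and the variables $\mathcal G_j(\mu)$ are independent. By (2) and (7),

$$\log s_{n_j}(\mathcal G(\mu))\ge-(1+o(1))\,\frac{\psi(n_j)}{2+2\beta},$$

which proves equality. ∎

#### Proof of Theorem 3

We shall hide one coordinate vector in a perturbation that is small in $\ell_q$ and large in $\ell_2$. This mechanism comes from lower bounds for linear sketches [17]. Here, the perturbation must also be a Lipschitz function of few input variables.

*One block.* Fix $n\ge2$ and let $k=120n^2$. Let $N=2^{r_1}\in[n^{C_1},2n^{C_1}]$ and

$$\delta=\frac{N^{-1/q}\,n^{-2b}}{16k}.$$

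Since $q>2$, we can choose $C_1=C_1(q,b)\ge4$ so that

$$\frac{\sqrt{n/N}}{\delta\sqrt k}=16\sqrt{nk}\;n^{2b}N^{1/q-1/2}\le\frac1{10}.\tag{8}$$

Let $r_2=4\lceil\log_2(Nk)\rceil$ and $r=r_1+r_2=O(\log n)$. Let $\xi\in\mathbb R^r$ and $\zeta\in\mathbb R^k$ be independent standard Gaussian vectors.

The signs of the first $r_1$ coordinates of $\xi$ select a uniform index $J\in\{1,\dots,N\}$. The remaining signs select an $N\times k$ matrix $X$ of 4-wise independent uniform signs. Such a matrix is obtained by taking one bit of each value of a uniformly random polynomial of degree at most 3 over the field with $2^{r_2/4}$ elements, cf. [18].

Let $\Pi$ be the projection onto the ball of radius $4\sqrt k$ in $\mathbb R^k$. Define

$$\chi(\xi)=\min\{1,\ 10r\min_i|\xi_i|\},\qquad U(\xi,\zeta)=\chi(\xi)\,\big(e_J+\delta X\,\Pi\zeta\big)\in\ell_q^N .$$

We identify $\ell_q^N$ with a subspace of $L^q(\Omega)$ spanned by disjoint indicators. Since $\|Xw\|\le N^{1/q}\sqrt k\,|w|$, we have $\|\delta X\Pi\zeta\|\le1/4$, and $U$ is $n^{-2b}$-Lipschitz in $\zeta$. Since $\chi$ vanishes wherever $J$ or $X$ changes, $U$ is $13r$-Lipschitz in $\xi$.

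We claim that $s_n(U)\ge1/8$. Let $A$ have orthonormal rows, and set $B=AXX^\top A^\top$. Moments of order at most 4 are those of independent signs, so

$$\mathbb E\|B/k-I\|_F^2\le3n^2/k .$$

Therefore $B\succeq(k/2)I$ with probability at least $9/10$.

Put $Y_0=\delta AX\zeta$ and $Y=Ae_J+Y_0$. Given $(J,X)$ with $B\succeq(k/2)I$, these are Gaussian vectors with the same covariance $\delta^2B$. Their total variation distance is at most $|Ae_J|/(\delta\sqrt k)$. As $\mathbb E|Ae_J|^2=n/N$, inequality (8) shows that $(J,Y)$ and $(J,Y_0)$ are within total variation distance $2/10$.

The index $J$ is independent of $Y_0$, and the closed balls of radius $1/2$ around the $e_j$ are disjoint. For every decoder, it follows that

$$\mathbb P\big(\|\Psi(Y)-e_J\|\le1/2\big)\le\frac1N+\frac2{10}\le\frac3{10}.$$

Each of the events $\chi(\xi)<1$ and $\Pi\zeta\ne\zeta$ has probability at most $1/10$. Outside them, $AU=Y$ and $\|U-e_J\|\le1/4$. The error thus exceeds $1/4$ with probability at least $1/2$, which proves the claim.

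*Combining the blocks.* Perform the construction for $n_j=2^{2^j}$, $j\ge1$. In block $j$, take for $\xi$ the next unused variables $\eta_i=\langle\mu-m,\varphi_i\rangle/\sqrt{\lambda_i}$ with odd index, and for $\zeta$ the next unused ones with even index. These indices are $O(2^j)$ and $O(n_j^2)$, respectively.

We obtain uniformly bounded operators $\mathcal G_j$ with independent outputs. The assumption on $\lambda_i$ gives

$$\operatorname{Lip}(\mathcal G_j)=O(2^j2^{jb})+O(n_j^{-2b}n_j^{2b})=O(2^{j(b+1)}).$$

For a small $a>0$, the operator $\mathcal G=a\sum_j2^{-j(b+2)}\mathcal G_j$ is therefore 1-Lipschitz. By (2),

$$s_{n_j}(\mathcal G(\mu))\ge\frac a8\,2^{-j(b+2)}.$$

Given $n\ge2$, take the least $j\ge1$ with $n\le n_j$. Then $2^j\le2\log_2n$, and the monotonicity of $s_n$ completes the proof. ∎

## 5 Examples

### 5.1 Burgers' equation with random data

The experiment in [1] concerns the equation $v_t+\frac12vv_x=0$ on $\Omega=(0,5)$. The initial datum is $\frac12\rho(\mu)$, where $\rho$ clamps to $[0,1]$ and

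$$\mu(x)=m(x)+\sum_{k\ge1}k^{-2}\eta_k\sin(k\pi x/5),\qquad m(0)=0 .$$

The inflow value is thus zero, and $\lambda_k=\frac52k^{-4}$.

For $\nu\in L^2(\Omega)$, extend $\frac12\rho(\nu)$ by zero to the real line. Let $\mathcal G(\nu)$ be the resulting entropy solution at time 2, restricted to $\Omega$. Entropy solutions are $L^1$-contractive [19], so $\mathcal G:L^2(\Omega)\to L^1(\Omega)$ is Lipschitz. Theorem 2 (i) yields

$$s_n(\mathcal G(\mu))=O(n^{-3/2})\quad\text{in }L^1(\Omega).$$

In this norm, a one-layer encoder attains the rate of the underlying Gaussian field, despite the shocks. The argument does not cover the $L^2$-norm used in [1], because displacing a shock by $\varepsilon$ changes the solution by order $\sqrt\varepsilon$ in that norm.

### 5.2 The squared exponential covariance

The other field in [1] has covariance $e^{-|x-y|^2}$ on the unit square. On an interval, the eigenvalues of this kernel satisfy $-\log\lambda_j\sim j\log j$ [20]. Counting their pairwise products gives $-\log\lambda_i\sim\sqrt{i/2}\,\log i$ on the square.

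Corollary 2 then applies with $\beta=1/2$. Where nonlinear encoders guarantee the error $\varepsilon=\sqrt{\tau_n}$, linear encoders guarantee $\varepsilon^{2/3+o(1)}$. This exponent cannot be improved over the class of Lipschitz operators, although a smoothing operator may do much better.

## 6 Conclusions

We have determined what the input bound of [1] becomes when the encoder is linear. In $L^q$ with $q\le2$, the tail of the spectrum is replaced by a geometric mean of its leading part. A single encoding layer thus suffices for algebraically decaying spectra. For exponentially decaying ones, the first layer may have to be wider than the latent space by an explicit factor. For $q>2$, it may have to be wider than any power of the latent dimension.

These lower bounds concern the worst Lipschitz operator, and their constants have not been optimized. The upper bound does not control the size or the stability of the decoder. It remains open whether the loss in Corollary 2 occurs for the solution operator of a standard PDE.

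## Appendix A. Technical proofs for Section 3

*Proof of Lemma 1.* Let $S$ have characteristic function $e^{-|x|^q}$. For fixed $w$, the coordinates of $Aw$ are independent copies of $\|w\|S$. By Fourier inversion, the density of $S$ is at most $1/\pi<1/2$. The truncation inequality gives

$$\mathbb P(|S|>t)\le\frac t2\int_{-2/t}^{2/t}(1-e^{-|x|^q})\,dx\le\frac2t .\tag{9}$$

Define

$$\varrho(y):=\delta\prod_{i=1}^n(1+|y_i|/\delta)^{2/n}.$$

Let $\Psi_A(y)$ be the point $v_j$ that minimizes $p_j^{-1/n}\varrho(y-Av_j)$, with ties broken in a fixed order. For $w\ne0$, the density bound implies

$$\mathbb E\,\varrho(Aw)^{-n}\le\delta^{-n}\Big(\frac12\int_{\mathbb R}\frac{dx}{(1+\|w\||x|/\delta)^2}\Big)^n=\|w\|^{-n}.$$

Consequently, the variable

$$R:=\Big(\sum_jp_j\,\|v-v_j\|^n\,\varrho(A(v-v_j))^{-n}\Big)^{1/n}$$

satisfies $\mathbb ER^n\le1$. If $\Psi_A(Av)=v_l$, then for every $j$

$$\|v-v_l\|\le R\,p_l^{-1/n}\varrho(A(v-v_l))\le R\,p_j^{-1/n}\varrho(A(v-v_j)).$$

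Put $a=\|v-v_j\|/\delta$. Hölder's inequality with exponents $n$ and $n/(n-1)$, together with the independence of the coordinates, gives

$$\begin{aligned}\mathbb E\|v-\Psi_A(Av)\|&\le p_j^{-1/n}\,\delta\,\Big(\mathbb E(1+a|S|)^{\frac2{n-1}}\Big)^{n-1}\\&\le p_j^{-1/n}\,\delta\,(1+a)^2\Big(\mathbb E(1+|S|)^{\frac2{n-1}}\Big)^{n-1}.\end{aligned}$$

The last factor is nonincreasing in $n$. At $n=4$ it is bounded uniformly in $q$, by (9). For $q=2$ it is already finite at $n=2$. Since $(1+a)^2\le2(1+a^2)$, the lemma follows. ∎

*Proof of Lemma 2.* The numbers $\log_2(\sqrt{\lambda_i}/g)$ sum to zero. Rounding them up and then decreasing some of them, we find integers $a_i$ with

$$\sum_ia_i=0,\qquad 2^{a_i}\le2\sqrt{\lambda_i}/g .$$

Set $w_i=2^{a_i}\Phi(x_i/\sqrt{\lambda_i})$. The map $x\mapsto w$ is $(1/g)$-Lipschitz, and $w$ is uniform on $\prod_i[0,2^{a_i}]$. We shall transfer the excess binary digits of the long sides to the short ones.

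Let $P=\{i:a_i>0\}$, $Q=\{j:a_j<0\}$ and $M=\sum_{i\in P}a_i=\sum_{j\in Q}|a_j|$. Partition $\{1,\dots,M\}$ into integer intervals in two ways:

$$I_i=(\alpha_i-a_i,\ \alpha_i],\quad i\in P,\qquad\text{and}\qquad I_j=(\beta_j-|a_j|,\ \beta_j],\quad j\in Q .$$

Define an $n\times n$ matrix $B$ by

$$B_{ji}=2^{\alpha_i-a_i-\beta_j}\quad\text{if }j\in Q,\ i\in P\text{ and }I_i\cap I_j\neq\emptyset,$$

and let all other entries be zero. In each row and each column, the nonzero entries are distinct negative powers of 2. All row and column sums are thus at most 1, and Schur's test gives $\|B\|_{\rm op}\le1$. Hence $F(x):=(I+B)w$ is $(2/g)$-Lipschitz.

It remains to show that $\mathbb E\,e^{2\pi\mathrm i\langle k,F(x)\rangle}=0$ for every $k\in\mathbb Z^n\setminus\{0\}$. Put $k'=k+B^\top k$, so that $\langle k,F(x)\rangle=\langle k',w\rangle$. The $w_l$ are independent and uniform on $[0,2^{a_l}]$. It is therefore enough to find $l$ such that $2^{a_l}k'_l$ is a nonzero integer. There are three cases.

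1. If $k_j=0$ for all $j\in Q$, then $k'=k$, and any $l$ with $k_l\ne0$ works.

2. If some nonzero $k_j$, $j\in Q$, is divisible by $2^{|a_j|}$, then $l=j$ works, since $k'_j=k_j$.

3. Otherwise, each nonzero $k_j$, $j\in Q$, can be written as $o_j2^{\beta_j-t_j}$, with $o_j$ odd and $t_j\in I_j$. The $t_j$ are distinct. Let $t$ be the largest of them, and let $i\in P$ satisfy $t\in I_i$. Then

   $$2^{a_i}k'_i=2^{a_i}k_i+\sum_{j\in Q:\ k_j\ne0,\ I_j\cap I_i\ne\emptyset}o_j\,2^{\alpha_i-t_j}.$$

   Since $0\le\alpha_i-t<a_i$, all the terms are integers, and exactly one of them is not divisible by $2^{\alpha_i-t+1}$. The sum is thus a nonzero integer. ∎
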